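# Global Convergence of Training for a Physics-Informed, Global-in-Time Neural Particle Method for the Landau–Coulomb Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a global-in-time neural particle method can be trained to solve the spatially homogeneous Landau equation with the Coulomb kernel on $\mathbb R^3$. A flow network and a score network, both with fixed hidden layers, are updated simultaneously by projected stochastic gradient steps. Each step uses one collocation time and $N\ge2$ fresh particles, and no differential equation is integrated. For smooth data with Maxwellian tails, arbitrarily far from equilibrium, training converges on every finite time interval and from every admissible initialization. After $K$ preconditioned steps, the errors in the trajectories and in total variation are $O(K^{-1/2+\delta})$, for any prescribed $\delta>0$. The exponent $1/2$ is optimal, and no error remains from the finite batch size or from a regularization of the kernel. The proof rests on a monotonicity inequality for score matching on self-generated particles, and on a cutoff in the initial velocities that leaves the Coulomb dynamics unchanged. We also show that minimizing the sum of the physics and score-matching losses is inconsistent.

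## 1. Introduction

The velocity distribution of a spatially homogeneous Coulomb plasma obeys the Landau equation
$$
\partial_t f=\nabla\cdot\int_{\mathbb R^3}A(v-v_*)\big(f_*\nabla f-f\,\nabla f_*\big)\,dv_*,
\qquad A(z)=\frac{|z|^2I-z\otimes z}{|z|^3}. \tag{1.1}
$$
Most error estimates for neural solvers of (1.1) assume that training has made a loss small. This paper proves that training succeeds.

**Mathematical and Numerical Background.** Guillen and Silvestre [3] showed that smooth solutions of (1.1) are global. Stability in relative entropy was proved by Tabary [8] and Ilin [7]. A deterministic particle method was introduced in [4], and quantitative convergence of Kac's stochastic particle system is studied in [9].

**Score-Based Particle Methods.** Equation (1.1) transports mass with a drift determined by the score $\nabla\log f$. The methods of [5, 6] learn this score by implicit score matching (ISM) [10], following related work on Fokker–Planck equations [11, 12]. Their estimates, and the Coulomb estimate of [7], bound the solution error by the score error.

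The closest convergence result is due to Kim, Lee and Son [2]. They alternate between minimizing a regularized empirical score loss and solving the particle system. For the Coulomb kernel they obtain the physical solution for small perturbations of a Maxwellian, as the numbers of particles and iterations grow and the regularization vanishes.

**Global-in-Time Training.** Kim, Son, Kim and Lee [1] proposed PINN–PM, which represents both the score and the characteristic flow by networks on $[0,T]\times\mathbb R^3$ and trains them together. They observed good accuracy with few particles. Their analysis treats regularized kernels on the torus, assumes small losses, and contains an error term in the number of particles.

A convergence proof faces three difficulties. The score is fitted to particles that it generates itself. The flow network need not be injective during training, so it can place mass on the Coulomb singularity. Finally, the regularity theory of [3] does not apply to the dynamics driven by an incorrect score.

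**Contributions.** We analyze a modification of PINN–PM, stated as Algorithm 1.

- **Convergence at a nearly optimal rate.** For every $T,\delta>0$ and every batch size $N\ge2$, the flow $\Phi$ obtained after $K$ steps satisfies
$$
\mathbb E\Big[\int\sup_{t\le T}|\Phi_t-\tilde\Phi_t|^2f_0+\sup_{t\le T}\|\Phi_t\#f_0-f_t\|_{\rm TV}^2\Big]\le CK^{-1+2\delta},
$$
where $\tilde\Phi$ is the exact Landau flow (Theorem 2 and Corollary 1). There is no smallness condition on the data, the initialization or the loss. A polynomial rate also holds without preconditioning (Theorem 3).
- **Monotonicity.** For every score in a ball of arbitrary radius, a descent step on the particles generated by that score points toward the true score (Theorem 1).
- **An exact cutoff.** We switch off the interaction of a pair when its relative velocity falls below a fixed fraction of its *initial* value. Every trial score then has a global smooth flow, while the Landau flow is unchanged.
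- **Inconsistency of the summed loss.** The objective of [1] is unbounded below, and the Landau solution is not a critical point of its mean-field form (Proposition 1).

**Earlier Ideas Used Here.** Holding self-generated particles fixed during differentiation is the self-consistent scheme of [13], and it resembles temporal-difference learning [14]. The quadratic remainder in our entropy identity appears in [8, Lemma 2.4]. Estimates in the initial velocities are used locally in time in [2]. The moment argument in Lemma 5 follows Desvillettes [15]. Favoring early times is related to causal training [16]. Two-time-scale stochastic approximation goes back to [17]. Our auxiliary average is in the spirit of [18], and the moving comparator in Theorem 3 follows [19].

**Organization.** Section 2 describes the method. Section 3 studies the flow at a frozen score, Section 4 proves convergence, and Section 5 discusses the scope of the results.

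**Notation.** We fix $T>0$ and put $Q=[0,T]\times\mathbb R^3$. The space $C^p$ consists of fields on $Q$ with bounded continuous derivatives in $(t,v)$ up to order $p$. We write $\langle v\rangle=(1+|v|^2)^{1/2}$, $g_*=g(v_*)$ and $\delta\phi=\phi(v)-\phi(v_*)$. Initial velocities, or *labels*, are denoted by $a,b$. The constants $c,C>0$ never depend on $K$, $N$ or the initialization.

## 2. Problem Formulation and Training Algorithm

### 2.1 Landau characteristics

**Assumption 1.** The datum $f_0$ is a positive probability density. For some $\beta>0$, the field $\nabla\log f_0+\beta v$ is bounded together with all its derivatives.

Every finite mixture of Maxwellians satisfies this assumption. It implies
$$
\big|\log f_0(v)+\beta|v|^2/2\big|\le C\langle v\rangle. \tag{2.1}
$$

Let $f$ be the global classical solution of (1.1). Since $A(z)z=0$, the equation reads $\partial_tf+\nabla\cdot(fU)=0$, where
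$$
U=-\int A(v-v_*)\,\delta\tilde s\;f_*\,dv_*,\qquad \tilde s:=\nabla\log f+\beta v .
$$
Let $\tilde\Phi_t$ be the flow of $U$, and put $\tilde w=\partial_t\tilde\Phi$. The following lemma is proved in Appendix A.

**Lemma 1.** *The functions $\tilde s$, $U$ and $\partial_t\log f$ belong to every $C^p$, and $c\le f/f_0\le C$ on $Q$. Moreover, $f_t=\tilde\Phi_t\#f_0$, and for some $\tilde L\ge1$,*
$$|\tilde\Phi_t(a)-\tilde\Phi_t(b)|\ge|a-b|/\tilde L\qquad(0\le t\le T).$$

### 2.2 Inconsistency of the summed loss

Let $a_1,\dots,a_N$ be independent with law $f_0$, and let $x_i=\Phi_t(a_i)$. As written, Algorithm 1 of [1] descends in both networks the objective
$$
\frac1T\int_0^T\mathbb E\Big[\Big|\partial_t\Phi_t(a_1)+\frac1N\sum_{j\ne1}A(x_1-x_j)\big(s_t(x_1)-s_t(x_j)\big)\Big|^2+\lambda_{\rm score}\big(|s_t|^2+2\nabla\cdot s_t\big)(x_1)\Big]dt .
$$
In its mean-field form, the sum is replaced by an integral.

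**Proposition 1.** *Let $\lambda_{\rm score}>0$. For every $N$, this objective is unbounded below on smooth pairs with $\Phi_0=\mathrm{id}$. The pair $(\tilde\Phi,\nabla\log f)$ is not a critical point of its mean-field form.*

*Proof.* Take $\Phi_t(a)=r(t)a$ with $r(t)=1-(1-h)t/T$ and $0<h<1$. Take $s_t(v)=-c_0v/r(t)^2$ with $c_0=3/\int|a|^2f_0$. The interaction vanishes, so the first term is bounded uniformly in $h$. The second term equals $-3c_0\lambda_{\rm score}/h$, which tends to $-\infty$ as $h\to0$.

Next, perturb $\tilde\Phi$ by $h\psi$, where $\psi\in C_c^\infty((0,T)\times\mathbb R^3)$. The physics term is $O(h^2)$ by (3.1) below. Since
$$|\nabla\log f|^2+2\Delta\log f=4\Delta\sqrt f/\sqrt f,$$
criticality would make this function constant in $v$. Then $\sqrt{f_t}$ would be an $L^2(\mathbb R^3)$ eigenfunction of the Laplacian, which is impossible. ∎

We therefore give each network its own loss.

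### 2.3 Global-in-time parameterization

We represent the flow through its velocity:
$$\Phi^w_t(a)=a+\int_0^tw(t',a)\,dt'.$$
Fix $\tau\in(0,1/50]$ and an integer $n\ge6/\tau$, and set $\alpha=(1-\tau/2)\beta$. Let $\mathcal H$ be the Hilbert space of vector fields on $Q$ with norm
$$
\|\phi\|^2=\sum_{|\mu|\le6}\int_Q|\partial_{t,v}^\mu\phi|^2e^{-\alpha|v|^2/2}\,dt\,dv .
$$
The Sobolev embedding on $[0,T]$ times a unit cube gives
$$
|\partial^\mu\phi(t,v)|\le Ce^{\alpha|v|^2/4+C|v|}\|\phi\|,\qquad|\mu|\le3. \tag{2.2}
$$
Let $\mathcal N\subset\mathcal H$ be the closed subspace of fields $c(t)+\ell(t)v$ with $\ell$ scalar. Adding such a field to a score does not change the drift. We therefore measure scores in $\mathcal H/\mathcal N$, whose norm is denoted by $\|\cdot\|_\circ$.

Let $p\in\{n,n+2\}$. A *class of order $p$, radius $R$ and accuracy $\varepsilon$* is a closed convex subset of $\mathcal H$ such that:

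1. its elements have $C^p$ norm at most $R$;
2. every field of $C^p$ norm at most $R/\kappa$ lies within $\mathcal H$-distance $\varepsilon$ of it.

Such a class is compact in $\mathcal H$. Here $\kappa=\kappa(n,T)\ge1$ is a constant fixed in Appendix B, where we prove that small networks suffice.

**Lemma 2.** *For every $R$ and $K\ge2$, there is a class of order $p$, radius $R$ and accuracy $1/K$ consisting of networks*
$$\sum_{j=1}^{M}\theta_j\cos\big(\omega_j\cdot(t,v)+b_j\big),\qquad\theta_j\in\mathbb R^3,\quad M\le CK^\tau,$$
*with fixed hidden parameters $\omega_j,b_j$.*

For these networks, $\Phi^w$ is available in closed form.

### 2.4 Losses and algorithm

Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=0$ on $[0,1/2]$ and $\chi=1$ on $[1,\infty)$. For a constant $L$, labels $a\ne b$ and a field $\phi$, define
$$
F^\phi_{ab}(x,y)=\chi\Big(\frac{L|x-y|}{|a-b|}\Big)A(x-y)\big(\phi(x)-\phi(y)\big).
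$$
We suppress the time variable and write $\operatorname{Div}=(\nabla_x-\nabla_y)\cdot$. Let $\nu$ be the probability measure on $[0,T]$ with density proportional to $e^{-\Lambda t}$.

The score class $\mathcal S$ has order $n+2$ and radius $R_s$. The flow class $\mathcal W$ has order $n$ and radius $R_w$. Both have accuracy $1/K$.

**Algorithm 1.** Choose any $(s_0,w_0)\in\mathcal S\times\mathcal W$. For $k=0,\dots,K-1$:

1. Draw $t\sim\nu$ and $a_1,\dots,a_N\sim f_0$ independently. Set $x_i=\Phi^{w_k}_t(a_i)$.
2. Holding the $x_i$ and $s_k$ fixed, form
$$
\mathcal L_{\rm phys}(w)=\frac1{2N}\sum_i\Big|w(t,a_i)+\frac1{N-1}\sum_{j\ne i}F^{s_k}_{a_ia_j}(x_i,x_j)\Big|^2,
$$
$$
\mathcal L_{\rm ISM}(s)=\frac1{N(N-1)}\sum_{i\ne j}\Big[\tfrac12\big(s(x_i)-s(x_j)\big)\cdot F^s_{a_ia_j}(x_i,x_j)+\operatorname{Div}F^s_{a_ia_j}(x_i,x_j)\Big].
$$
3. Update both networks:
$$
w_{k+1}=\Pi_{\mathcal W}\big(w_k-\eta_w\nabla\mathcal L_{\rm phys}(w_k)\big),\qquad
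s_{k+1}=\Pi_{\mathcal S}\big(s_k-\eta_s\nabla\mathcal L_{\rm ISM}(s_k)\big).
$$

Gradients and projections are taken in $\mathcal H$ for $w$ and in $\mathcal H/\mathcal N$ for $s$. The choice of representative $s_{k+1}\in\mathcal S$ has no effect. For finite networks, this amounts to preconditioning the weight gradient by a fixed Gram matrix and then projecting onto a convex set.

**Assumption 2 (Choice of parameters).** The parameters are fixed in the order
$$
R_s\ge\kappa\|\tilde s\|_{C^{n+2}},\qquad L\ge2\tilde L,\qquad R_w\ge\kappa R_1,\qquad\Lambda\ge\Lambda_0 .
$$
The constants $R_1$ and $\Lambda_0$ are given by Lemma 4 and Theorem 1, and depend only on $f_0,T,n,R_s,L$.

This assumption only asks that four numbers be large enough. None of them depends on $K$ or $N$. Both assumptions are in force from now on.

## 3. Stability of the Flow at a Frozen Score

Let $\mathcal B=\{s:\|s\|_{C^{n+2}}\le R_s\}$, so that $\mathcal S\subset\mathcal B$ and $\tilde s\in\mathcal B$. Denote the norm and inner product of $L^2(\nu\otimes f_0)$ by $\|\cdot\|_\nu$ and $\langle\cdot,\cdot\rangle_\nu$. Define
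$$
\mathcal U(s,w)(t,a)=-\int F^s_{ab}\big(\Phi^w_t(a),\Phi^w_t(b)\big)f_0(b)\,db,
$$
$$
J^{s,\phi}_{ab}(x,y)=\big(s(x)-s(y)\big)\cdot F^\phi_{ab}(x,y)+\operatorname{Div}F^\phi_{ab}(x,y).
$$
Conditionally on $(s_k,w_k)=(s,w)$, the means of the two stochastic gradients are the linear functionals
$$
\mathcal P(s,w)[\phi]=\langle w-\mathcal U(s,w),\phi\rangle_\nu,
$$
$$
\mathcal G(s,w)[\phi]=\int\!\!\iint J^{s,\phi}_{ab}\big(\Phi_t^w(a),\Phi_t^w(b)\big)f_0(a)f_0(b)\,da\,db\,d\nu .
$$
These do not depend on $N$, which is why two particles suffice.

### 3.1 Regularity of the drift and the gradients

**Lemma 3.** *There is $C_0=C_0(f_0,R_s,L)$ such that, for $s\in\mathcal B$, $w,w'\in L^2(\nu\otimes f_0)$ and $t\le T$,*
$$
\|\mathcal U(s,w)_t-\mathcal U(s,w')_t\|_{L^2(f_0)}\le C_0\|\Phi^w_t-\Phi_t^{w'}\|_{L^2(f_0)},\qquad|\mathcal U(s,w)(t,a)|\le\frac{C_0}{\langle a\rangle}. \tag{3.1}
$$
*If also $s'\in\mathcal B$, $|w|,|w'|\le R_w$ and $\phi\in\mathcal H$, then*
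$$
\|\mathcal U(s,w)-\mathcal U(s',w)\|_\nu\le C\|s-s'\|_\circ, \tag{3.2}
$$
$$
\big|\mathcal G(s,w)[\phi]-\mathcal G(s',w')[\phi]\big|\le C\big(\|s-s'\|_\circ+\|w-w'\|_\nu\big)\|\phi\|_\circ . \tag{3.3}
$$
*The two stochastic gradients have conditional second moments at most $C$.*

*Proof.* Put $r=|a-b|$. By homogeneity of $A$,
$$
F^\phi_{ab}=\chi(L|\zeta|)A(\zeta)S\zeta,\qquad\zeta=\frac{x-y}r,\qquad S=\int_0^1\nabla\phi\big(ux+(1-u)y\big)\,du. \tag{3.4}
$$
The tensor $\chi(L|\zeta|)A(\zeta)\otimes\zeta$ is bounded with all its derivatives. Hence
$$
|\nabla^j_{x,y}F^\phi_{ab}|\le C(1+r^{-j})\max_{1\le i\le3}\sup_{[x,y]}|\nabla^i\phi|,\qquad j=0,1,2. \tag{3.5}
$$
Since $\sup_a\int(1+r^{-2})f_0(b)\,db<\infty$, the case $j=1$ and the Cauchy–Schwarz inequality give the first bound in (3.1). The second follows from $|F^s_{ab}|\le C\|s\|_\infty/r$.

Now let $|x-a|,|y-b|\le TR_w$, and put $m(a)=e^{\alpha|a|^2/4+C|a|}$ with $C$ large. Note that $F^\phi_{ab}$ vanishes for $\phi\in\mathcal N$ and is always orthogonal to $x-y$. Thus (2.2) and (3.5) give
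$$
|F^\phi_{ab}|+\frac{|J^{s,\phi}_{ab}|}{1+r^{-1}}+\frac{|\nabla_{x,y}J^{s,\phi}_{ab}|}{1+r^{-2}}\le Cm(a)m(b)\|\phi\|_\circ,
$$
$$
|J^{s,\phi}_{ab}-J^{s',\phi}_{ab}|\le Cm(a)^2m(b)^2\|s-s'\|_\circ\|\phi\|_\circ .
$$
Since $\alpha<\beta$, the function $m^2f_0$ is bounded and integrable. In particular,
$$\sup_a\int(1+r^{-2})m(b)^2f_0(b)\,db<\infty.$$
Integration gives (3.2) and the dependence on $s$ in (3.3). Changing $w$ to $w'$ changes $\mathcal G[\phi]$ by at most
$$C\|\phi\|_\circ\iint m\,|\Phi^w-\Phi^{w'}|f_0\,da\,d\nu\le C\|\phi\|_\circ\|w-w'\|_\nu.$$

Finally, each stochastic gradient is an average over pairs of functionals of norm at most $C(1+r^{-1})m(a)m(b)$. This bound is square integrable against $f_0\otimes f_0$. ∎

### 3.2 Global smooth flows for all trial scores

**Lemma 4.** *For each $s\in\mathcal B$, the equation $w=\mathcal U(s,w)$ has a unique solution $w^s\in L^2(\nu\otimes f_0)$. It satisfies $\|w^s\|_{C^n}\le R_1$, where $R_1$ depends only on $f_0,T,n,R_s,L$, and $w^{\tilde s}=\tilde w$. If $\Lambda\ge4C_0$, then*
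$$
\|\mathcal U(s,w)-w^s\|_\nu\le\tfrac12\|w-w^s\|_\nu,\qquad\|w^s-w^{s'}\|_\nu\le C\|s-s'\|_\circ . \tag{3.6}
$$

*Proof.* Young's convolution inequality gives $\|\Phi^w-\Phi^{w'}\|_\nu\le(2/\Lambda)\|w-w'\|_\nu$. By (3.1), the map $\mathcal U(s,\cdot)$ is a contraction with constant $1/2$ when $\Lambda\ge4C_0$. The norms for different $\Lambda$ are equivalent, so its fixed point does not depend on $\Lambda$. The contraction property and (3.2) give (3.6). The cutoff equals one along $\tilde\Phi$, so $w^{\tilde s}=\tilde w$.

To prove regularity, consider a flow $\Phi=\Phi^w$ with $w\in C^{n+1}$. Let $B_p(t)$ be the supremum on $[0,t]\times\mathbb R^3$ of its derivatives of orders $1,\dots,p$, and let $B_0=0$. We claim that, for $1\le|\mu|=p\le n+1$,
$$
|\partial^\mu_{t,a}\,\mathcal U(s,w)(t,a)|\le CB_p(t)+C\big(1+B_{p-1}(t)\big)^p. \tag{3.7}
$$

Substitute $b=a-h$, use (3.4), and differentiate at fixed $h$. Each resulting term is a product of a bounded factor, a derivative of $f_0(a-h)$, and derivatives of $\Phi$ and of
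$$\zeta=\frac{\Phi_t(a)-\Phi_t(a-h)}{|h|}$$
of total order at most $p$. A derivative of $\zeta$ of order $i\ge1$ is bounded by $2B_i/|h|$. For $i\le n$ it is also bounded by $CB_{i+1}$.

If a derivative of $\Phi$ or $\zeta$ of order $p$ occurs, it is the only such factor, and it is at most $C(1+|h|^{-1})B_p$. Otherwise, use the first bound for the two derivatives of $\zeta$ of highest order, or for all of them if there are fewer. Any further derivative of $\zeta$ has order $i\le p/3$. In that case $p\ge3$ and $i+1\le p-1$, so we use the second bound. The singularity is therefore at worst $|h|^{-2}$, which is locally integrable. This proves (3.7).

Apply (3.7) to the Picard iterates $w^{(0)}=0$, $w^{(j+1)}=\mathcal U(s,w^{(j)})$. Suppose that $B^{(j)}_{p-1}(T)$ is bounded uniformly in $j$. A derivative of $\Phi^{(j+1)}$ of order $p$ that contains $\partial_t$ is a derivative of $\mathcal U(s,w^{(j)})$ of order $p-1$, and so is bounded. For the purely spatial derivatives, we integrate (3.7) in time. This gives
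$$B_p^{(j+1)}(t)\le C+C\int_0^tB_p^{(j)}(t')\,dt',$$
and hence $B_p^{(j)}(t)\le Ce^{Ct}$ for all $j$.

By induction on $p$ and (3.7), the iterates are bounded in $C^{n+1}$. The Arzelà–Ascoli theorem gives the bound on $w^s$. ∎

### 3.3 Coercivity and interpolation

Define
$$
\mathcal D(\phi)=\iint\delta\phi\cdot A(v-v_*)\delta\phi\;f_0f_{0*}\,dv\,dv_*,\qquad\mathcal D_T(\phi)=\int_0^T\mathcal D(\phi_t)\,dt .
$$
By (2.1), $\|\phi\|_\nu\le C\|\phi\|$. On smooth fields, the reverse inequality almost holds.

**Lemma 5.** *On every bounded subset of $C^n$,*
$$
\|\phi\|^2\le C\|\phi\|_\nu^{2(1-\tau)},\qquad\|\phi\|_\circ^2\le C\,\mathcal D_T(\phi)^{1-\tau}.
$$

*Proof.* Put $\omega=\langle v\rangle^{-3}f_0$. Suppose that $|\partial^\mu\psi|\le C\langle v\rangle$ for $|\mu|\le n$, and let $X=\int_Q|\psi|^2\omega$. On $Q_j=[0,T]\times(j+[0,1]^3)$ with $j\in\mathbb Z^3$, interpolation and (2.1) give
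$$
\|\psi\|^2_{H^6(Q_j)}\le C\|\psi\|_{L^2(Q_j)}^{2(1-\tau)}\|\psi\|_{H^n(Q_j)}^{2\tau}\le Ce^{(1-\tau)\beta|j|^2/2+C|j|}X^{1-\tau}.
$$
Since $\alpha>(1-\tau)\beta$, summing with the weight of $\mathcal H$ yields
$$\|\psi\|^2\le CX^{1-\tau}.\tag{3.8}$$
This proves the first inequality.

Let $P$ be the orthogonal projection in $L^2(\omega)$ onto the fields $c+\ell v$. The field $\psi_t=\phi_t-P\phi_t$ satisfies the hypothesis of (3.8), and $P\phi\in\mathcal N$. It therefore suffices to prove, at a fixed time, that
$$\|\phi-P\phi\|_{L^2(\omega)}^2\le C\mathcal D(\phi).\tag{3.9}$$

Put $z=v-v_*$ and $E=z\times\delta\phi$, so that $\delta\phi\cdot A(z)\delta\phi=|E|^2/|z|^3$. Let $\mathbb B$ be the unit ball, let $c_{\mathbb B}=\int_{\mathbb B}v_1^2\,dv$, and set
$$\rho(v)=\frac1{2c_{\mathbb B}}\int_{\mathbb B}v_*\times E\,dv_*.$$
The Cauchy–Schwarz inequality gives $\|\rho\|^2_{L^2(\omega)}\le C\mathcal D(\phi)$.

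Expand $v_*\times E=z\,(v_*\cdot\delta\phi)-\delta\phi\,(v_*\cdot z)$. The terms containing $\phi(v)$ integrate to $2c_{\mathbb B}\phi(v)$, and the others are affine in $v$. Thus $\phi=\rho+Bv+c$ for some matrix $B$ and vector $c$.

It follows that $z\times Bz=E-z\times\delta\rho$ has squared $L^2(\mathbb B\times\mathbb B)$ norm at most $C\mathcal D(\phi)$. The kernel of the linear map $B\mapsto z\times Bz$ is $\mathbb RI$. Hence $|B-\ell I|^2\le C\mathcal D(\phi)$ for some $\ell$, which proves (3.9). ∎

## 4. Convergence of Training

### 4.1 Monotonicity of self-consistent score matching

**Theorem 1 (Monotonicity).** *We have $\mathcal G(\tilde s,\tilde w)=0$. There is $\Lambda_0\ge4C_0$, depending only on $f_0,T,n,R_s,L$, such that for every $\Lambda\ge\Lambda_0$ there is $c>0$ with*
$$
\mathcal G(s,w^s)[s-\tilde s]\ge c\,\mathcal D_T(s-\tilde s)\qquad\text{for all }s\in\mathcal B. \tag{4.1}
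$$

*Proof.* Until the last step, all constants are independent of $s$, $\Lambda$ and $R_w$.

Let $F^\phi=A\,\delta\phi$ and $J^{s,\phi}=\delta s\cdot F^\phi+\operatorname{Div}F^\phi$ be the pair quantities without cutoff. Under exchange of $v$ and $v_*$, the first is antisymmetric and the second is symmetric. Near the diagonal, $F^\phi$ is locally bounded and its gradient is $O(|v-v_*|^{-1})$. Hence, in distributions,
$$J^{\tilde s,\phi}ff_*=\operatorname{Div}(F^\phi ff_*).$$
Writing $\tilde J=J^{\tilde s,\tilde s}$ and using (1.1), we obtain
$$
\iint J^{\tilde s,\phi}ff_*=0,\qquad\int\tilde Jf_*\,dv_*=\partial_t\log f. \tag{4.2}
$$
The first identity gives $\mathcal G(\tilde s,\tilde w)=0$.

Now put $e=s-\tilde s$ and $\Psi=\Phi^{w^s}$, and define
$$q(t)=\iint J^{s,e}_{ab}\big(\Psi_t(a),\Psi_t(b)\big)f_0(a)f_0(b)\,da\,db .$$
The left side of (4.1) is $\int q\,d\nu$. By (3.5), $|q|\le C_1$ on $[0,T]$.

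By Lemma 4, the function
$$\sigma(t)=\inf_{a\ne b}\frac{|\Psi_t(a)-\Psi_t(b)|}{|a-b|}$$
is Lipschitz, and $\sigma(0)=1$. Let $T_1\le T$ be maximal with $\sigma\ge1/L$ on $[0,T_1]$.

*Step 1: density bounds.* On $[0,T_1]$ the cutoff is inactive and $\Psi_t$ is a diffeomorphism. The density $g_t=\Psi_t\#f_0$ is transported by $u=-\int F^sg_*\,dv_*$.

The field $F^s$ is bounded and orthogonal to $v-v_*$. Therefore both $u$ and
$$v\cdot u=-\int v_*\cdot F^sg_*\,dv_*$$
are bounded. By Assumption 1, so is $\frac d{dt}\log f_0(\Psi_t)$. Since $L^{-3}\le\det\nabla\Psi_t\le C$, the change of variables formula gives
$$cf_0\le g_t\le Cf_0,\qquad t\le T_1. \tag{4.3}$$

*Step 2: an entropy identity.* Let $H(t)=\int g_t\log(g_t/f_t)$. Differentiating along $\Psi$ and symmetrizing, we find
$$
2\dot H=-2\int\big(\nabla\cdot u+u\cdot\nabla\log f+\partial_t\log f\big)g=\iint J^{\tilde s,s}gg_*-2\int g\,\partial_t\log f .
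$$
Also, $J^{s,e}=\delta e\cdot A\,\delta e+J^{\tilde s,s}-\tilde J$. Together with (4.2), this yields
$$
q=\iint\delta e\cdot A\,\delta e\;gg_*+2\dot H-\iint\tilde J\,(g-f)(g_*-f_*)\qquad\text{on }[0,T_1]. \tag{4.4}
$$

The bound $|\tilde J|\le C(1+|v-v_*|^{-1})$ shows that $\tilde J$ is bounded in $L^2(ff_*)$. Since $g/f\le C$, the last integral in (4.4) is at most
$$\|\tilde J\|_{L^2(ff_*)}\int\frac{(g-f)^2}f\le C_2H$$
in absolute value. By (4.3), we conclude that $q\ge c_1\mathcal D(e_t)+2\dot H-C_2H$.

We have $H(0)=0$ and $H\ge0$. For $2\Lambda\ge C_2$, integration by parts therefore gives
$$
\int_0^{T_1}e^{-\Lambda t}q\,dt\ge c_1e^{-\Lambda T_1}\int_0^{T_1}\mathcal D(e_t)\,dt. \tag{4.5}
$$
This proves (4.1) if $T_1=T$.

*Step 3: reaching the cutoff requires a definite score error.* Suppose that $T_1<T$, and put $d=\Psi_{T_1}-\tilde\Phi_{T_1}$. Then $\sigma(T_1)=1/L\le1/(2\tilde L)$, so Lemma 1 gives $\|\nabla d\|_\infty\ge1/(2\tilde L)$.

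By Lemma 4, $d$ has uniformly bounded first and second derivatives. The inequality $\|\nabla d\|_\infty^2\le C\|d\|_\infty\|\nabla^2d\|_\infty$ then gives $\|d\|_\infty\ge c$. By (3.1), $|d(a)|\le C/\langle a\rangle$. Hence $|d|\ge c/2$ on a ball of fixed radius inside a fixed compact set, and $\|d\|_{L^2(f_0)}$ is bounded below.

On the other hand, for $t\le T_1$, the Cauchy–Schwarz inequality and (4.3) give
$$
\|\mathcal U(s,w^s)_t-\mathcal U(\tilde s,w^s)_t\|^2_{L^2(f_0)}=\int\Big|\int A\,\delta e\;g_*\,dv_*\Big|^2g\,dv\le C\mathcal D(e_t).
$$
By (3.1) and Grönwall's lemma, $\|d\|^2_{L^2(f_0)}\le C\int_0^{T_1}\mathcal D(e_t)\,dt$. Thus
$$\int_0^{T_1}\mathcal D(e_t)\,dt\ge c_2>0 .$$

*Step 4: conclusion.* Using (4.5) before $T_1$ and $|q|\le C_1$ afterwards, we obtain
$$
\int_0^Te^{-\Lambda t}q\,dt\ge e^{-\Lambda T_1}\Big(c_1c_2-\frac{C_1}\Lambda\Big)\ge\frac{c_1c_2}2e^{-\Lambda T}
$$
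whenever $\Lambda\ge2C_1/(c_1c_2)$. Since $\mathcal D_T(e)\le C$, this proves (4.1) in the remaining case. ∎

**Remark 1.** If both mean gradients vanish at $(s,w)$ with $s\in\mathcal B$, then $w=w^s$. Theorem 1 and Lemma 5 then give $s=\tilde s$ modulo $\mathcal N$, and so $w=\tilde w$. The mean gradients therefore have no spurious common zero.

### 4.2 Main convergence theorem

**Theorem 2 (Convergence of the last iterate).** *Let Assumptions 1 and 2 hold. Run Algorithm 1 with any $N\ge2$, any initialization in $\mathcal S\times\mathcal W$, and*
$$\eta_w=K^{-1+21\tau},\qquad\eta_s=K^{-1+6\tau}.$$
*Then*
$$
\mathbb E\big[\|w_K-\tilde w\|^2+\|s_K-\tilde s\|_\circ^2\big]\le CK^{-1+42\tau}.
$$

*Proof.* The classes are uniformly bounded, so we may assume that $K$ is large. Put $\lambda=K^{-3\tau}$ and $\gamma=\lambda\eta_w$. Then
$$\eta_w=\lambda^{-7}/K,\qquad\eta_s=\lambda^{-2}/K=\lambda^5\eta_w.$$
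For $X\ge0$ we have $\lambda X^{1-\tau}\le X+K^{-3}$. Lemma 5 thus gives, on bounded subsets of $C^n$,
$$
c\lambda\|\phi\|^2\le\|\phi\|_\nu^2+K^{-3},\qquad c\lambda\|\phi\|_\circ^2\le\mathcal D_T(\phi)+K^{-3}. \tag{4.6}
$$

The projection $\Pi$ onto a closed convex subset $\mathcal C$ of a Hilbert space satisfies
$$
\|\Pi x-y\|^2\le\|x-y\|^2+\operatorname{dist}(y,\mathcal C)^2. \tag{4.7}
$$
To see this, expand $\|x-y\|^2$ around $\Pi x$ and use $\langle x-\Pi x,\Pi x-y\rangle\ge-\|x-\Pi x\|\operatorname{dist}(y,\mathcal C)$. We apply (4.7) with $y=\tilde s$ and with $y=w^s$, $s\in\mathcal B$. In both cases the last term is at most $K^{-2}\le\eta_s^2$.

We compare the flow network with the flow of an averaged score, which appears only in the proof:
$$\bar s_0=s_0,\qquad\bar s_{k+1}=(1-\gamma)\bar s_k+\gamma s_k\in\mathcal S,\qquad\bar w_k=w^{\bar s_k}.$$
Write $e_k=s_k-\tilde s$ and $d_k=\|w_k-w^{s_k}\|_\nu$, and set
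$$
X_k=\mathbb E\|e_k\|_\circ^2,\qquad Y_k=\mathbb E\|w_k-\bar w_k\|^2,\qquad Z_k=\mathbb E\|s_k-\bar s_k\|_\circ^2 .
$$
By (3.6),
$$
\mathbb Ed_k^2\le C(Y_k+Z_k),\qquad\|w_k-\tilde w\|_\nu\le d_k+C\|e_k\|_\circ. \tag{4.8}
$$

*Score error.* Theorem 1 and (3.3) give
$$
\mathcal G(s_k,w_k)[e_k]\ge c\,\mathcal D_T(e_k)-Cd_k\|e_k\|_\circ . \tag{4.9}
$$
By (4.6) and Young's inequality, the right side is at least $c\lambda\|e_k\|_\circ^2-C\lambda^{-1}d_k^2-CK^{-3}$. Expanding the score update with (4.7) and Lemma 3, we get
$$
X_{k+1}\le(1-c\lambda\eta_s)X_k+C\lambda^{-1}\eta_s(Y_k+Z_k)+C\eta_s^2. \tag{4.10}
$$

*Fluctuation of the score.* Since $\bar s_{k+1}\in\mathcal S$,
$$\|s_{k+1}-\bar s_{k+1}\|_\circ\le\|(1-\gamma)(s_k-\bar s_k)-\eta_s\nabla\mathcal L_{\rm ISM}(s_k)\|_\circ.$$
Separate the conditional mean of the gradient from its noise. By convexity of the squared norm,
$$Z_{k+1}\le(1-\gamma)Z_k+\gamma^{-1}\eta_s^2\,\mathbb E\|\mathcal G(s_k,w_k)\|^2+C\eta_s^2,$$
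where $\|\mathcal G\|$ is the dual norm. Since $\mathcal G(\tilde s,\tilde w)=0$, estimates (3.3) and (4.8) give
$$
Z_{k+1}\le(1-\gamma)Z_k+C\lambda^4\eta_s(X_k+Y_k+Z_k)+C\eta_s^2. \tag{4.11}
$$

*Flow error.* By (3.6) and (3.2),
$$
\mathcal P(s_k,w_k)[w_k-\bar w_k]\ge\tfrac14\|w_k-\bar w_k\|_\nu^2-C\|s_k-\bar s_k\|_\circ^2 .
$$
With (4.6) and (4.7), this gives
$$\mathbb E\|w_{k+1}-\bar w_k\|^2\le(1-2c\gamma)Y_k+C\eta_wZ_k+C\eta_w^2.$$
By (4.6) and (3.6), we also have
$$\mathbb E\|\bar w_{k+1}-\bar w_k\|^2\le C\lambda^{-1}(\gamma^2Z_k+K^{-3}).$$
We combine these using $\|x+y\|^2\le(1+c\gamma)\|x\|^2+C\gamma^{-1}\|y\|^2$. Since $\gamma/\lambda=\eta_w$ and $K^{-3}/(\lambda\gamma)\le\eta_w^2$,
$$
Y_{k+1}\le(1-c\gamma)Y_k+C\eta_wZ_k+C\eta_w^2. \tag{4.12}
$$

*Conclusion.* Let $V_k=X_k+Y_k+\lambda^{-2}Z_k$. By (4.10)–(4.12),
$$
V_{k+1}-V_k\le-(c\lambda-C\lambda^2)\eta_sX_k-(c\lambda-C\lambda^4)\eta_wY_k-(\lambda^{-1}-C)\eta_wZ_k+C\eta_w^2 .
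$$
For large $K$, this implies $V_{k+1}\le(1-c\lambda\eta_s)V_k+C\eta_w^2$. As $Z_0=0$, we have $V_0\le C$. Hence
$$
V_K\le Ce^{-c/\lambda}+\frac{C\eta_w^2}{\lambda\eta_s}\le\frac{C\lambda^{-13}}K .
$$
Finally, (4.8) and (4.6) give $\mathbb E\|w_K-\tilde w\|^2\le C\lambda^{-14}/K=CK^{-1+42\tau}$. ∎

### 4.3 Trajectory and density errors

Define
$$
\mathcal E(w)=\int\sup_{t\le T}|\Phi_t^w-\tilde\Phi_t|^2f_0\,da+\sup_{t\le T}\|\Phi_t^w\#f_0-f_t\|_{\rm TV}^2 .
$$
The first term dominates $\sup_tW_2^2(\Phi^w_t\#f_0,f_t)$.

**Corollary 1.** *For $w\in\mathcal W$, we have $\mathcal E(w)\le C\|w-\tilde w\|^2$. In particular, in the setting of Theorem 2,*
$$\mathbb E\,\mathcal E(w_K)\le CK^{-1+42\tau}.$$

*Proof.* The trajectory bound follows from (2.2).

For the density bound, let $\Phi=\Phi^w_t$. This map need not be injective. However, $\Phi-\mathrm{id}$ is bounded, so $\Phi$ is proper and has degree one. Therefore, for $\psi\in C_c(\mathbb R^3)$,
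$$\int\psi f_t\,dv=\int\psi(\Phi)f_t(\Phi)\det\nabla\Phi\,da.$$
Since $f_0=f_t(\tilde\Phi_t)\det\nabla\tilde\Phi_t$, it follows that
$$
\|\Phi\#f_0-f_t\|_{\rm TV}\le\int\big|f_t(\tilde\Phi_t)\det\nabla\tilde\Phi_t-f_t(\Phi)\det\nabla\Phi\big|\,da .
$$
By Lemma 1, the integrand is at most
$$Ce^{C|a|}f_0(a)\big(|\Phi-\tilde\Phi_t|+|\nabla\Phi-\nabla\tilde\Phi_t|\big).$$
Estimates (2.1) and (2.2) complete the proof. ∎

**Remark 2 (Optimality of the exponent).** Once its parameters are fixed, the algorithm sees $f_0$ only through $NK$ samples. Consider the unit-temperature Maxwellians with means $0$ and $(NK)^{-1/2}(1,0,0)$. They are stationary solutions, and they satisfy our hypotheses with uniform constants. Their distance is of order $(NK)^{-1/2}$, both in $W_2$ and in total variation, while the laws of the two samples have relative entropy $1/2$. By Le Cam's two-point lemma, every method based on these samples has mean squared error at least $c/(NK)$ for one of them. For fixed $N$, the exponent in Corollary 1 is therefore optimal up to the arbitrarily small loss $42\tau$.

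### 4.4 Training without preconditioning

Suppose that $\mathcal S=\{s_\theta:\theta\in\Theta\}$ and $\mathcal W=\{w_\xi:\xi\in\Xi\}$, with linear dependence on the weights. Scale the features so that $\|s_\theta\|\le|\theta|$ and $\|w_\xi\|\le|\xi|$ for all weights. Assume that $\Theta$ and $\Xi$ are compact convex subsets of Euclidean balls of radius $D\ge1$ about the origin. For the networks of Lemma 2, one can take $D\le CK^{2\tau}$.

**Theorem 3.** *Run Algorithm 1 with Euclidean gradients and projections in $(\theta,\xi)$, and with $\eta_w=K^{-2/7}$ and $\eta_s=K^{-5/7}$. Then*
$$
\frac1K\sum_{k<K}\mathbb E\big[\mathcal E(w_k)+\|s_k-\tilde s\|_\circ^2\big]\le CD^2K^{-1/4}.
$$

*Proof.* By the scaling of the features, the gradients again have bounded second moments. Keep the notation $e_k,d_k$, and let $\operatorname{Av}$ denote expectation followed by averaging over $k<K$.

Let $\xi(s)$ minimize $\|w_\xi-w^s\|_\nu^2+\eta_w|\xi|^2$ over $\Xi$. This amounts to projecting $(w^s,0)$ onto the convex set $\{(w_\xi,\sqrt{\eta_w}\,\xi):\xi\in\Xi\}$. By (3.6) and the accuracy of $\mathcal W$,
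$$
|\xi(s)-\xi(s')|\le C\eta_w^{-1/2}\|s-s'\|_\circ,\qquad\|w_{\xi(s)}-w^s\|_\nu^2\le CD^2\eta_w .
$$
The second bound and (3.6) give
$$\mathcal P(s_k,w_k)[w_k-w_{\xi(s_k)}]\ge\tfrac14d_k^2-CD^2\eta_w.$$
The first gives $\mathbb E|\xi(s_{k+1})-\xi(s_k)|\le C\eta_s\eta_w^{-1/2}=C\eta_w^2$. Hence
$$
\mathbb E|\xi_{k+1}-\xi(s_{k+1})|^2\le\mathbb E|\xi_k-\xi(s_k)|^2-\tfrac12\eta_w\mathbb Ed_k^2+CD^2\eta_w^2 .
$$
Summing over $k$ yields $\operatorname{Av}d_k^2\le CD^2K^{-2/7}$.

Choose $\tilde\theta\in\Theta$ with $\|s_{\tilde\theta}-\tilde s\|\le1/K$. Expanding $|\theta_{k+1}-\tilde\theta|^2$ and summing gives
$$
\operatorname{Av}\mathcal G(s_k,w_k)[e_k]\le C\Big(\frac{D^2}{K\eta_s}+\eta_s+\frac1K\Big)\le CD^2K^{-2/7}.
$$
By (4.9), Lemma 5 and Young's inequality,
$$\mathcal G(s_k,w_k)[e_k]\ge c\,\mathcal D_T(e_k)-Cd_k^{2/(1+\tau)}.$$
Jensen's inequality now gives $\operatorname{Av}\mathcal D_T(e_k)\le CD^2K^{-2/(7(1+\tau))}$.

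Apply Lemma 5 to $e_k$, then the second inequality of (4.8), and then Lemma 5 to $w_k-\tilde w$. Using Jensen's inequality again, we obtain
$$
\operatorname{Av}\big[\|e_k\|_\circ^2+\|w_k-\tilde w\|^2\big]\le CD^2K^{-\frac{2(1-\tau)^2}{7(1+\tau)}}\le CD^2K^{-1/4},
$$
because $\tau\le1/50$. Corollary 1 completes the proof. ∎

## 5. Discussion

The global-in-time approach of [1], with the training rule of Algorithm 1, gives a convergent solver for the physical Landau equation. The flow network stores the distribution, and the particles only supply unbiased gradients. The batch size can therefore stay fixed, which is consistent with the particle efficiency reported in [1].

Algorithm 1 differs from the original algorithm in its separate losses, pairwise score matching, label cutoff, exponential sampling of times and constraint sets. Proposition 1 shows that the original objective needs a change. We do not claim that each of our changes is necessary.

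The results concern networks that are linear in their trained weights, and they do not cover training of hidden layers. We count gradient steps and samples, and each step also requires a convex projection. The constants may grow rapidly with $T$ and $1/\tau$, and we have not tested the method numerically. Data with vacuum, and estimates uniform in $T$, are not covered.

## Appendix A. Proof of Lemma 1

We use three known results.

- For a datum bounded by a Maxwellian, (1.1) has a unique global classical solution. It is positive and Schwartz for $t>0$, locally uniformly in time [3, Theorem 1.2 and Section 2].
- If $e^{\rho\langle v\rangle^2}f_0\in H^p$ with $\rho>0$ and $p\ge4$, then $e^{\rho\langle v\rangle^2/2}f_t$ is bounded in $H^p$ on some interval $[0,T_p]$ [20, Theorem 1.1].
- A linear parabolic Cauchy problem with a nonnegative diffusion matrix, and with coefficients and datum bounded with all derivatives, has a solution that is bounded with all derivatives on $Q$. This is Oleinik's theorem; see [21, Section 3.2].

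Under Assumption 1, the first two results and the equation show that $f$ is a smooth function of $t\in[0,T]$ with values in the Schwartz space.

Put $\bar a=A*f$ and $\sigma_0=\nabla\log f_0$. Equation (1.1) reads $\partial_tf=\bar a:\nabla^2f+8\pi f^2$. Consider the linear problem
$$
\partial_tG=\bar a:\nabla^2G+2(\bar a\sigma_0)\cdot\nabla G+\big[\bar a:(\nabla\sigma_0+\sigma_0\otimes\sigma_0)+8\pi f\big]G,\qquad G|_{t=0}=1 .
$$
Since $A(z)z=0$, we have
$$\bar a\,v=A*(vf),\qquad v\cdot\bar a\,v=\sum_{i,j}A_{ij}*(v_iv_jf).$$
The convolution of $A$ with a Schwartz function is bounded with all its derivatives. By Assumption 1, all coefficients of the linear problem therefore belong to every $C^p$. Oleinik's theorem gives a solution $G$ in every $C^p$, and the maximum principle gives $e^{-Ct}\le G\le e^{Ct}$.

Both $f_0G$ and $f$ are bounded classical solutions of $\partial_th=\bar a:\nabla^2h+8\pi fh$ with the same datum. They coincide by the maximum principle. This proves the claims about $f/f_0$, $\tilde s$ and $\partial_t\log f$.

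Finally, $U=-\bar a\tilde s+A*(\tilde sf)$ belongs to every $C^p$. The claims about the flow follow, with $\tilde L=\exp(T\|\nabla U\|_\infty)$. ∎

## Appendix B. Proof of Lemma 2

Let $\phi\in C^p$ and $\ell,\Omega\ge1$. Extend $\phi$ in time to a field supported in $-1<t<T+1$. Multiply it by a cutoff that equals one on $[-\ell,\ell]^3$ and is supported in $(-\ell-1,\ell+1)^3$. Then extend it periodically, with period $T+2$ in time and $2\ell+2$ in each velocity.

Convolve the result with $\Omega^4\varphi(\Omega\,\cdot)$, where $\varphi$ is a real Schwartz function whose Fourier transform equals one near the origin and is supported in the unit ball. We obtain a trigonometric polynomial $\phi^\sharp$ with at most $C\ell^3\Omega^4$ frequencies. Since all moments of $\varphi$ of positive order vanish,
$$
\|\phi^\sharp\|_{C^p(\mathbb R^4)}\le\kappa\|\phi\|_{C^p},\qquad\|\phi^\sharp-\phi\|\le C\big(\Omega^{6-p}+e^{-c\ell^2}\big)\|\phi\|_{C^p}.
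$$
Here $\kappa\ge1$ depends only on $n$ and $T$. This is the constant used in Section 2.3.

Take $\Omega=CK^{1/(n-6)}$ and $\ell=C\sqrt{\log K}$. The trigonometric polynomials with these frequencies and with $C^p(\mathbb R^4)$ norm at most $R$ form a class of accuracy $1/K$. Since $4/(n-6)<\tau$, its width satisfies $M\le CK^\tau$.

By Parseval's identity, the weight vectors in this class have norm at most $CR$. The map from weights to $\mathcal H$ has norm at most $C\Omega^6\sqrt M\le CK^{2\tau}$. Rescaling the features gives the bound on $D$ stated in Section 4.4. ∎
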